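# Counting Forks: A Short Proof of the k + m Bound on the Number of Paths in Multi-Path Routing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An operator who splits traffic to balance load must set up and monitor every path that results. Mirrokni, Thottan, Uzunalioglu and Paul proved that $k$ splittable demands in a network with $m$ edges can be routed optimally on at most $k+m$ paths, and that for rational data such a routing can be found in polynomial time. The objective is either congestion or, when the capacities admit a routing, total bandwidth consumption. The proofs known to us decompose an edge flow into paths and then use a second argument, in the space of path weights, to bound the number of paths. We remove the second argument. A basic solution of the edge formulation forks at most $m$ times, and each round of the ordinary greedy decomposition either completes a demand or removes a fork. The only result we assume is that linear programs can be solved in polynomial time.**

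## I. Introduction

Planning a transport network includes choosing the paths on which the forecast demands will travel. Dividing a demand among several paths can relieve congested links, but each additional path has to be configured and monitored. It is therefore useful to know how many paths optimum performance really requires.

Mirrokni, Thottan, Uzunalioglu and Paul [1, Theorem 3.1] showed that $k+m$ paths suffice for $k$ demands and $m$ edges, and that they can be computed in polynomial time. This paper gives a simpler proof of their theorem.

### A. Problem Motivation

The usual analysis of flow decomposition observes that every path empties an arc. This gives about $m$ paths per demand, or $km$ in all. To get down to $k+m$, both proofs in [1] bring in a second linear program, whose variables are paths and which has $k+m$ constraints.

That program is unnecessary if one looks at the *first* arc that a path empties. Unless the demand has just been completed, flow is still present at the tail of this arc and must have another way out. So the arc leaves a node at which the flow forks, and a basic solution has very few forks.

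**Contributions:** We prove the full theorem by this count, for minimum congestion and for feasible instances of minimum bandwidth consumption. The proof needs no path formulation, no linear algebra on paths and no removal of cycles. The algorithm is the greedy one already considered in [1]; our contribution is its analysis.

Section II fixes the notation and reviews earlier work. Section III contains the whole proof. Section IV records two by-products, Section V compares the proofs, and Section VI concludes.

## II. Problem Formulation

Let $G=(V,E)$ be an undirected network with $n$ nodes, $m$ edges and positive rational capacities $c_e$. Parallel edges are allowed, and loops are discarded. There are $k\ge 1$ demands $(s_j,t_j,d_j)$, where $d_j$ is a positive rational and $t_j\ne s_j$ is reachable from $s_j$. We view each edge as two opposite arcs that share its capacity. For a directed network, take one arc per edge; nothing below changes.

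A *routing* gives each demand $j$ a set of $s_j$–$t_j$ paths with positive weights that sum to $d_j$. Paths of different demands are counted separately. The *load* $b(e)$ is the total weight of the paths through $e$. We use the two objectives of [1].

- **Congestion (*MinCon*):** minimize $\max_e b(e)/c_e$.
- **Bandwidth consumption (*MinBan*):** minimize $\sum_e b(e)$ subject to $b(e)\le c_e$ for all $e$. An instance is *feasible* if some routing meets these constraints.

A *$\gamma$-approximation* for *MinCon* returns a routing of minimum congestion that has at most $\gamma$ times as many paths as any other routing of minimum congestion.

### A. Complexity Issues and Related Work

Minimizing the number of paths exactly is hard: deciding whether congestion at most 1 is attainable with $k+m-2$ paths is NP-complete [1, Theorem 2.1].

Two proofs of the $k+m$ bound appear in [1], and they are the simplest earlier ones we know. The first, the *SimPol* framework, solves the edge formulation, decomposes the flow, and computes a basic optimum of the path formulation over the paths obtained. The second, due to F. B. Shepherd, shows that greedy decomposition turns a basic solution of the edge formulation into a basic solution of the path formulation. Shepherd's proof is the closest to ours, and the idea of decomposing a *basic* edge solution is taken from it.

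Each half of our count also has precedents. The bound on forks is the flow analogue of a known fact about Markov decision processes: with $m$ side constraints, an optimal policy needs at most $m$ more actions than a deterministic one. See Ross [2] for the unichain average-reward case and Feinberg and Shwartz [3] for the discounted case. In networking, Applegate and Thorup [4] used basic solutions to obtain load-optimal MPLS routing with $n+m$ labels.

On the decomposition side, the greedy methods of Vatinlen et al. [5] split an acyclic single-commodity flow with $m'$ arcs and $n'$ nodes into at most $m'-n'+2$ paths. In our terms this is one more than the number of forks. Feinberg and Rothblum [6] give a related splitting of randomized policies into deterministic ones. We claim no priority for either counting principle, and we prove directly the forms that we need.

## III. A Polynomial Time Framework with One Linear Program

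Let $X^j_a\ge0$ be the flow of demand $j$ on arc $a$, and let $\sigma_e\ge 0$ be the slack on edge $e$. The *edge-demand* LP has the constraints

$$\sum_{a\text{ leaves }v}X^j_a-\sum_{a\text{ enters }v}X^j_a=\begin{cases}d_j& v=s_j\\ 0&v\neq s_j\end{cases}\qquad \forall j,\ \forall v\ne t_j \tag{1}$$

$$\sum_{j}\ \sum_{a\text{ an arc of }e}X^j_a+\sigma_e=C\,c_e\qquad\forall e\in E. \tag{2}$$

For *MinCon*, $C\ge0$ is a variable and is minimized. For *MinBan*, $C=1$ and $\sum_{j,a}X^j_a$ is minimized. Every admissible routing gives a solution of the same value, so no routing beats the LP optimum.

A solution is *basic* if the columns of its positive variables are linearly independent. The algorithm has two steps.

- **Initial flow:** Compute a basic optimal solution of the *edge-demand* LP (see Section III-A).
- **Decomposition:** While some $d_j>0$, perform the following *round*. Take any simple $s_j$–$t_j$ path $P$ on whose arcs $X^j$ is positive. Route $\Delta=\min\{d_j,\ \min_{a\in P}X^j_a\}$ on $P$. Subtract $\Delta$ from $d_j$ and from $X^j_a$ for each $a\in P$.

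A round preserves $X\ge0$ and (1), where $d_j$ now denotes the remaining demand. The path $P$ always exists. Otherwise, summing (1) over the nodes reachable from $s_j$ along arcs with $X^j_a>0$ would give a left side at most $0$ and a right side $d_j>0$.

**Theorem 3.1** (Mirrokni et al. [1]): *For MinCon, and for every feasible instance of MinBan, an optimal routing with at most $k+m$ paths exists and can be found in polynomial time. When $k\ge m$, this is a 2-approximation for MinCon.*

*Proof:* If $X^j$ is positive on exactly $r\ge1$ arcs leaving a node $v\ne t_j$, call the pair $(j,v)$ *active* and say that it has $r-1$ *forks*.

*Initially there are at most $m$ forks.* With $N$ active pairs and $F$ forks, at least $N+F$ flow variables are positive. If no flow of demand $j$ leaves $v\neq t_j$, then by (1) none enters it. So the positive flow variables occur only in the $N$ equations (1) of the active pairs and the $m$ equations (2). Their columns are independent, hence $N+F\le N+m$.

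*Each round completes a demand or removes a fork.* If $d_j$ is still positive after the round, then some arc of $P$ has been emptied. Let $u$ be the tail of the first such arc, and note that $u\ne t_j$. Either $u=s_j$, where demand remains, or the preceding arc of $P$ still brings flow into $u$. In both cases (1) shows that flow of demand $j$ still leaves $u$. Thus $(j,u)$ has lost an arc and is still active, so it has lost a fork.

Flows only decrease, so no fork is ever created. Hence there are at most $k+m$ rounds, and at most $k+m$ paths.

The paths meet all demands and load no edge more than the initial flow did, so the routing is optimal. Each round takes one graph search and some comparisons and subtractions. The numbers never increase and keep a common denominator of polynomial length, so the running time is polynomial. Finally, every routing has at least $k$ paths, and $k+m\le 2k$ when $k\ge m$. ∎

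The two objectives can also be combined. To minimize bandwidth among the routings of minimum congestion $C^*$, apply the theorem to *MinBan* with capacities $C^*c_e$.

### A. Finding the Basic Solution

It is standard that a basic optimum can be computed in polynomial time [7], and both proofs in [1] rely on this too. For completeness we derive it from Khachiyan's theorem [8]: in polynomial time one can decide whether a rational LP has an optimal solution and, if it does, find one.

Consider $\min\{w^{T}z: Az=b,\ z\ge0\}$, assumed to have an optimum. Go through the variables once, and permanently fix each to zero if the same optimum value is still attained. Every unfixed variable is then positive in every optimum of the final program, or it would have been fixed in its turn.

Let $z$ be such an optimum. If $z$ is not basic, there is an $h\ne0$ with $Ah=0$ that is supported on the positive variables of $z$, and we may assume that $h$ has a negative entry. Both $z\pm\varepsilon h$ are feasible for small $\varepsilon>0$, so $w^Th=0$. Moving from $z$ along $h$ until a positive variable reaches zero gives an optimum in which an unfixed variable vanishes, a contradiction.

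## IV. Extensions to the Framework

The following observations are not needed for Theorem 3.1.

### A. The Exact Worst Case

**Theorem 4.1:** *For MinCon and for feasible instances of MinBan, the algorithm of Section III uses at most $k+m-1$ paths. For all $k,m\ge1$ there is an instance, on parallel edges, that needs this many paths under either objective.*

*Proof:* Suppose the initial flow has $F=m$ forks. Then the columns of its positive flow variables span the whole space of the $N+m$ equations in which they can occur. So some vector $h$, supported on these variables, contributes $0$ to every equation (1) and $-1$ to every equation (2). For small $\varepsilon>0$, the flow $X+\varepsilon h$ is nonnegative, satisfies (1), and has a smaller load on every edge. This contradicts optimality under either objective. Hence $F\le m-1$, and there are at most $k+m-1$ rounds.

For the lower bound, join $s$ to $t$ by $m$ edges of capacity 1. Take $k-1$ demands of size $1/k$ and one of size $m-(k-1)/k$, all from $s$ to $t$. The total is $m$, so the minimum congestion is 1 and *MinBan* is feasible. The large demand exceeds $m-1$ and therefore needs all $m$ edges. Each other demand needs a path of its own. ∎

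### B. One Flow per Destination

Demands with a common destination may share their flow variables. Keep one flow $X^t$ for each destination $t$, and let the right side of (1) at $v\ne t$ be the total remaining demand from $v$ to $t$. A round for demand $j$ takes its path from $X^{t_j}$, and forks are counted at pairs $(t,v)$.

Rounds still preserve (1). Beyond that, Section III used only two properties of the right sides of (1): they are nonnegative, and the one at $s_j$ is positive while $d_j>0$. Both still hold. So Theorem 3.1 can be obtained from an LP with at most $2m\cdot\min(k,n)$ flow variables in place of $2mk$.

## V. Discussion

All three proofs solve the edge formulation, extract paths from the flow, and use the fact that independent columns cannot outnumber the rows in which they occur. They differ in what else they need.

| | *SimPol* [1] | Shepherd, in [1] | Section III |
|---|---|---|---|
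| Formulations solved | edge and path | edge | edge |
| Formulations analyzed | edge and path | edge and path | edge |
| Work left once the decomposition is known to terminate | re-optimize the path weights to a basic solution | prove that the path weights form an extreme point | none |

**Comparison with *SimPol*:** Its second LP can be replaced by a constructive use of Carathéodory's theorem on the path vectors in $\mathbb R^{k+m}$. Either version first produces too many paths and then eliminates most of them by linear algebra. Here the surplus paths are never produced.

**Comparison with Shepherd's proof:** That argument supposes that the path weights are the midpoint of two other solutions and maps both back to edge flows. Extremality forces the two edge flows to agree. A triangularity property of the greedy paths then gives a contradiction, and the bound is read off from the path formulation. We replace all of these steps by the observation about the first emptied arc, and we count rows in the edge formulation. The argument that the decomposition terminates is then itself the proof of the bound.

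The count does not depend on how the paths are chosen, and it does not require them to exhaust the initial flow. Any circulation that is left over is simply dropped.

## VI. Conclusion

The $k+m$ bound for optimal splittable routing can be read directly from a basic solution of the edge formulation. In a greedy decomposition of that solution, $k$ paths complete the demands, and every other path uses up one of at most $m$ forks.
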